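# The Worst-case Price of Short-term Temporal Fairness in Full-duplex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full-duplex (FD) base station serving half-duplex (HD) users gains throughput by choosing its uplink–downlink pair according to the channel state. Short-term temporal fairness limits this freedom, since each user's share must be delivered within a window of $s$ slots. In this paper, the fraction of the optimal long-term utility that can be guaranteed under such constraints is determined to within $1/s$. Utilities are nonnegative and i.i.d. over time with a known distribution. Each temporal demand is a multiple of $1/s$, imposed either exactly or as a lower bound. It is shown that, for every window-length, number of users and distribution, a causal scheduler retains at least $1-e^{-1/3}\approx0.2835$ of the long-term optimum. A cell with $s+2$ users is constructed in which no scheduler retains more than $1-e^{-1/3}+1/s$. The guarantee extends to two-sided demands if upper demands may be exceeded by one slot. In contrast, the augmented threshold based strategy with optimal long-term thresholds can retain less than $4/\sqrt s$.

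## I. Introduction

An FD base station (BS) can serve an uplink (UL) user and a downlink (DL) user in the same slot. The value of a pair depends on the inter-user interference (IUI), so an opportunistic scheduler prefers pairs whose mutual channel is momentarily weak. Temporal fairness [3], [4] requires it to give every user a prescribed share of the slots as well.

Shahsavari, Shirani, Khojastepour and Erkip [1] studied this problem for a cell with HD users. They showed that threshold based strategies (TBS) are optimal under long-term fairness. For a window of $s$ slots they proposed augmented threshold based strategies (ATBS), and their Theorem 4 states that the optimal short-term utility tends to the long-term optimum as $s\to\infty$. That limit is taken for a fixed cell. The rate given for a related model in [2, Theorem 4] depends on the margins between the optimal shares and the demands, and is vacuous when a demand is tight. We ask how much can be guaranteed for a given window, uniformly over all cells.

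Related questions have been studied in online allocation. Contention resolution schemes give constant guarantees for matchings, for instance $1/3$ in [5] and $(1-e^{-2})/2$ in [6]; see [7] for improvements. These schemes may reject an arrival and leave resources unused. A fair scheduler must activate someone in every slot, and the demands may force it to use up users whom it would rather keep. Lower quotas are treated in [8], with guarantees that depend on a feasibility margin. The closest work with compulsory assignment is on online perfect matching with i.i.d. vertex arrivals, where the optimal ratio to the offline optimum is $1/2$ [9], [10]. There, each step uses up one server. Here it uses up one UL share and one DL share, which must belong to different users.

The contributions of this paper are as follows.

- We construct a cell in which no scheduler retains more than $1-e^{-1/3}+1/s$ of the optimal long-term utility.
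- We give a scheduler that retains $1-e^{-1/3}$ for every $s$ and every distribution of nonnegative utilities, when the demands are multiples of $1/s$ and are exact or lower bounds. To our knowledge, no constant guarantee was known for this model.
- We show that the ATBS with optimal long-term thresholds has no constant guarantee.

We borrow three ideas. Splitting capacities into units and rounding a fluid solution is standard [7]. Using up the remaining units at equal rates comes from [9], [10]. Accepting some offers with reduced probability is the attenuation method of [6]. The new part is the control of the HD constraint, which determines the constant.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $\rho=1-e^{-1/3}=0.28346\ldots$. Note that $\rho<2/7$.

## II. System Model

We use the model of [1]. There are $n$ HD users, and the set of virtual users is
$$\mathsf V=\{\mathbf v_{i,j}: i,j\in\{0\}\cup[n],\ i\ne j\}.$$
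Activating $\mathbf v_{i,j}$ serves user $i$ in UL and user $j$ in DL, where index $0$ stands for no user. Doing so in slot $t$ yields utility $R_{i,j,t}\ge0$, which has finite mean. The performance matrices $R_t=(R_{i,j,t})$ are i.i.d. over $t$ with a known distribution. Entries of the same matrix may be dependent.

**Definition 1 (Demands).** Each user has, in each direction, an interval $[\underline w,\overline w]$ in which its share of the slots must lie. The demands are *simple* if every interval is either a single point or has $\overline w=1$. They are *aligned* with $s$ if all endpoints are multiples of $1/s$.

Simple demands include the equality constraints of [1] and the lower demands used in its simulations.

**Definition 2 (Short-term Utility).** An *$s$-scheduler* activates one virtual user in each slot $t\in[s]$, as a possibly random function of $R_1,\dots,R_t$, and meets the demands with probability one. The supremum of the expected average utility over all $s$-schedulers is $U_s^*$.

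**Definition 3 (Long-term Utility).** A *fair rule* is a possibly random map from one performance matrix to $\mathsf V$, under which each user's UL and DL activation probabilities lie in its demand intervals. We assume that a fair rule exists. The supremum of the expected utility over fair rules is $U^*$.

Repeating a fair rule is long-term fair by the law of large numbers. The optimal TBS of [1, Theorem 3] is such a rule, so $U^*$ is the long-term optimum of [1]. Looking at an $s$-scheduler in a uniformly random slot gives a fair rule, so $U_s^*\le U^*$.

**Definition 4 (Worst-case Ratio).** The ratio $\rho_s$ is the infimum of $U_s^*/U^*$ over all $n$, all simple demands aligned with $s$, and all distributions with $U^*>0$.

## III. Limits of Short-term Fair Scheduling

### A. A Bound for All Schedulers

The following theorem limits every possible improvement of the short-term strategies in [1].

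**Theorem 1.** *For every $s\ge1$ there is a setup with $s+2$ users, simple demands aligned with $s$, and independent continuous utilities, in which*
$$U_s^*\le\left(1-e^{-1/3}+\tfrac1s\right)U^*.$$

The proof is in Appendix A. In the example, one heavy user must be active in all slots but one, and each other user has a single slot. Only pairs of light users are ever valuable, and a valuable pair appears about once per window. While the scheduler waits, it must pair the heavy user with light users. After a fraction $t$ of the window, at most about $(1-t)^2$ of the light pairs remain. So the expected number of usable opportunities is about $\int_0^1(1-t)^2dt=1/3$, and only one of them can be taken.

The number of users grows with $s$, so there is no conflict with [1, Theorem 4]. The example shows that the convergence stated there is not uniform.

### B. Augmented Threshold Based Strategies

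A TBS maximizes the measure $R_{i,j,t}+\lambda_{\mathrm{UL},i}+\lambda_{\mathrm{DL},j}$. By the ATBS we mean the strategy that maximizes this measure among the virtual users whose activation leaves the demands satisfiable. This is the purpose of the feasible virtual user set in [1].

**Theorem 2.** *For every $s\ge2$ there is a setup with jointly continuous utilities and simple demands aligned with $s$ which has the following property. An optimal TBS exists, and the ATBS using the thresholds of any optimal TBS has expected average utility less than $4U^*/\sqrt s$.*

The proof is in Appendix B.

## IV. Token Based Strategies

The next theorem shows that the constant in Theorem 1 is achievable.

**Theorem 3.** *For every $n$, every $s$, every distribution and all simple demands aligned with $s$,*
$$U_s^*\ge(1-e^{-1/3})\,U^*.$$
*For arbitrary demands aligned with $s$, the same utility is achievable while meeting all lower demands and exceeding each upper demand by at most one slot.*

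**Corollary 1.** *For every $s\ge1$, we have $1-e^{-1/3}\le\rho_s\le1-e^{-1/3}+1/s$.*

We first describe a game that captures the constraints, and then construct the scheduler from it.

### A. The Token Game

A *state* with $m$ remaining slots has $m$ UL tokens and $m$ DL tokens. Each token has an *owner*. An owner $l$ holding $\ell_l$ tokens has *slack* $c_l=m-\ell_l$, and we require $c_l\ge0$. The slack is the number of remaining slots in which $l$ will rest.

An *edge* is a pair consisting of a UL token and a DL token with different owners. It *serves* these two owners and *avoids* all others. It is *admissible* if it avoids no owner of slack zero. Removing the tokens of an admissible edge gives a state with $m-1$ slots, in which exactly the avoided owners have lost one unit of slack.

A state also carries weights $y(e)\ge0$ on its admissible edges. The total weight $y(u)$ of the edges containing a token $u$ must be at most $1/m$.

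In each slot at most one edge is *offered*, and it is $e$ with probability $y(e)$. The player must remove an admissible edge, either by *accepting* the offer or by choosing a *filler*. An edge is *lost* when it loses a token or stops being admissible. The other edges keep their weights. A policy *guarantees* $g$ to $e$ if it accepts $e$ at some point with probability at least $m\,y(e)\,g$.

Let $\bar y_l$ be the total weight of the edges avoiding $l$, and put
$$\omega_l=m\bar y_l,\qquad \Delta_l=\omega_l-c_l.$$
We will often use the following observation.

**(P)** For owners $j\ne l$, exactly $c_j+c_l$ tokens belong to neither. Every edge that avoids $j$ or $l$ contains one of these tokens.

More precisely, the number of such tokens in an edge equals the number of owners in $\{j,l\}$ that it avoids. Summing $y(u)\le1/m$ over these tokens gives
$$\Delta_j+\Delta_l\le0.\tag{1}$$
So at most one owner has $\Delta_l>0$. Define the penalty of a state as $\Lambda=\sum_l\Lambda(c_l,\omega_l)$, where
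$$\Lambda(c,\omega)=\begin{cases}\dfrac{(\omega-c)^+}{c+1},&\omega\le c+1,\\[2mm] 2-\dfrac{2c+1}{\omega},&\omega\ge c+1.\end{cases}$$
This function is nondecreasing in $\omega$.

**Proposition 1.** *In every state there is a policy that guarantees $\rho(1-\Lambda/2)$ to all admissible edges.*

The proof is in Appendix C. While all slacks are at least two, the policy uses up the tokens at nearly equal rates. When an owner's slack falls to one, the policy saves that owner's last rest for an accepted offer.

### B. Construction of the Scheduler

*Proof of Theorem 3.* Fix a fair rule. In each slot it proposes a virtual user $\mathbf v_{I,J}$. Let $x_i=P(I=i)$ for $0\le i\le n$.

Give index $i$ a total of $\lfloor sx_i\rfloor$ *dedicated* UL tokens, with owner $i$. The fractional parts of the numbers $sx_i$ have an integer sum. Lay them end to end and cut the result into unit intervals. Each interval is a *shared* UL token with a new owner of its own. A shared token contains parts of at least two indices, and each index appears in at most two shared tokens. Construct the DL tokens in the same way from the distribution of $J$.

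Given $(I,J)$, draw a UL token with probability proportional to the part of $sx_I$ that it contains. Draw a DL token likewise. The two tokens form an edge, since $I\ne J$. Let $y$ be its distribution.

Every token is drawn with probability $1/s$. Hence $\bar y_l=1-\ell_l/s$ for every owner, which gives $c_l=\omega_l\ge0$. In particular, $y$ is supported on admissible edges. We have a state with $m=s$ and $\Lambda=0$.

Run the policy of Proposition 1, treating a drawn edge that is already lost as no offer. When an offer is accepted, activate $\mathbf v_{I,J}$. For a filler, activate any $\mathbf v_{i,j}$ with $i$ in its UL token, $j$ in its DL token and $i\ne j$. This is possible because two dedicated tokens of an edge have different owners, and a shared token offers two indices.

Every token is used once. So user $i$ receives exactly $sx_i$ UL slots if this number is an integer, and between $\lfloor sx_i\rfloor$ and $\lfloor sx_i\rfloor+2$ otherwise. The same holds in DL. By alignment, all exact and lower demands are met, and any other upper demand is exceeded by at most one slot.

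Given the edge drawn in slot $t$, the acceptance decision is independent of $R_{I,J,t}$. Fillers yield nonnegative utility. The expected total utility is therefore at least
$$\sum_e \rho\,s\,y(e)\,E[R_{I,J,1}\mid e]=\rho\,s\,E[R_{I,J,1}].$$
Taking the supremum over fair rules completes the proof. ∎

## V. Conclusion

For exact or lower demands aligned with the window, the worst-case ratio of short-term to long-term utility in an FD cell with HD users lies between $1-e^{-1/3}$ and $1-e^{-1/3}+1/s$. The ATBS can be improved by an unbounded factor in the worst case, whereas the guarantee of the token based strategy can be improved by at most $1/s$. We have not determined $\rho_s$ exactly for finite $s$. Whether the extra slot for two-sided demands can be removed also remains open.

## Appendix A: Proof of Theorem 1

The claim is trivial for $s=1$, so let $s\ge2$. Take disjoint groups $\mathcal A$ and $\mathcal B$ of sizes $n_1=\lceil(s+1)/2\rceil$ and $n_2=\lfloor(s+1)/2\rfloor$, and one heavy user. The demands are as follows.

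- Each user in $\mathcal A$ has UL demand $1/s$.
- Each user in $\mathcal B$ has DL demand $1/s$.
- The heavy user has UL demand $(n_2-1)/s$ and DL demand $(n_1-1)/s$.

All other demands are zero. The demands sum to one in each direction, so it does not matter whether they are exact or lower bounds. The heavy user is active in $s-1$ slots. Thus exactly one slot pairs $\mathcal A$ with $\mathcal B$, and each other slot pairs the heavy user with a member of $\mathcal A\cup\mathcal B$.

For $(i,j)\in\mathcal A\times\mathcal B$, let $Z_{i,j,t}$ be i.i.d. Bernoulli$(q)$, where $(1-q)^{n_1n_2}=1-1/s$. Put $Z_{i,j,t}=0$ for all other pairs. Let $R_{i,j,t}$ be $Z_{i,j,t}$ plus independent uniform noise on $[0,\epsilon]$.

*Long-term utility.* With probability $1/s$ some pair has $Z=1$. In that case choose such a pair uniformly. Otherwise pair the heavy user with a light user, so that each member of $\mathcal A$ is chosen in this way with overall probability $(1-1/n_1)/s$, and each member of $\mathcal B$ with overall probability $(1-1/n_2)/s$. These probabilities sum to $1-1/s$, and the rule is fair. Hence $U^*\ge1/s$.

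*Short-term utility.* Suppose that no pair in $\mathcal A\times\mathcal B$ was activated before slot $t$. Then $t-1$ of the $s+1$ light users have been served, so at most $(s+2-t)^2/4$ pairs are usable. Given the past, all of them have $Z=0$ with probability at least $(1-q)^{(s+2-t)^2/4}$. Since $Z=1$ can be collected at most once,
$$sU_s^*\le1-(1-1/s)^{\theta}+s\epsilon,\qquad \theta=\frac1{4n_1n_2}\sum_{k=2}^{s+1}k^2.$$
Using $4n_1n_2\ge s(s+2)$, we get
$$\theta\le\frac{2s^2+9s+13}{6(s+2)}\le\frac s3+1.$$
Since $(1-1/s)^{s-1}\ge e^{-1}$,
$$(1-1/s)^{\theta}\ge e^{-1/3}(1-1/s)^{4/3}\ge e^{-1/3}-0.96/s.$$
A small enough $\epsilon$ gives the result. ∎

**Remark 1.** The SINR model of [1], without interference cancellation, approximates this example arbitrarily well. Take unit DL SNR, and self-interference strong enough to make the UL rate negligible in FD mode. Let the IUI channel be very weak when $Z_{i,j,t}=1$ and very strong otherwise. The demands exclude the HD modes and the reversed pairs, so their rates do not matter.

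## Appendix B: Proof of Theorem 2

Give users $1,\dots,s$ UL demand $1/s$ each, and give user $s+1$ DL demand $1$. Only the virtual users $\mathbf v_{i,s+1}$, $i\in[s]$, can be used. Call their utilities $X_i$, and let all other utilities be independent and uniform on $[0,1]$. Let $\epsilon<1/5$.

With probability $\epsilon$, the $X_i$ are i.i.d. uniform on $[0,1]$. Otherwise, draw $K$ uniformly from $[s]$. If $K=1$, set $X_1=1$. If $K\ne1$, set $X_K=4\epsilon$ and $X_1=2\epsilon$. Set the remaining $X_i$ to zero, and add independent uniform noise on $[0,\epsilon]$ to all of them.

The index of the largest $X_i$ is uniform on $[s]$. Hence $U^*=E\max_iX_i\ge(1-\epsilon)/s$. This value is attained by the TBS with threshold $3$ for the nonzero demands and $0$ elsewhere.

Any optimal TBS must choose the largest $X_i$ almost surely. Because of the first component of the mixture, its UL thresholds for users $1,\dots,s$ must be equal. The corresponding ATBS therefore chooses the largest $X_i$ among the users not yet served.

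Except with probability at most $s\epsilon$, all slots come from the second component. Then user 1 is served no later than the first slot in which $K$ repeats an earlier value. So the unit utility is collected in slot $t$ only if $K_1,\dots,K_{t-1}$ are distinct and $K_t=1$. As $\epsilon\to0$, the expected total utility is at most
$$\frac1s\sum_{t\ge1}e^{-(t-1)(t-2)/(2s)}+o(1)\le\frac{2+\sqrt{\pi s/2}}{s}+o(1).$$
This is less than $(1-\epsilon)4/\sqrt s$ for small $\epsilon$. ∎

## Appendix C: Proof of Proposition 1

One step of a policy is specified by acceptance probabilities $\alpha_e$ and a distribution $f$ for the removed edge, with $f(e)\ge\alpha_ey(e)$. When no offer is accepted, the filler is drawn proportionally to $f-\alpha y$. We write $f(u)$ for the probability that token $u$ is removed. Unless stated otherwise, $\alpha_e=1$.

Suppose that $e$ is guaranteed $g'_e$ in the next state, with $g'_e=0$ if $e$ is lost. Then it is guaranteed $g_e$ now, where
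$$m\,g_e=\alpha_e+(m-1)E[g'_e].\tag{2}$$
In particular, accepting the first offer guarantees $1/m$. For $m\le3$ this is at least $1/3$, which starts the inductions below.

### A. Choosing the Fillers

**Lemma 1.** *Let $m\ge2$ and $\Delta_l\le1$ for all $l$. There is a distribution $f\ge y$ on admissible edges with $f(u)\le1/(m-1)$ for all tokens. Under $f$, an owner $j$ is avoided with probability at most $c_j/m$ if $\Delta_j\le0$, and with probability exactly $\bar y_j$ if $\Delta_j>0$.*

*Proof.* Let $|y|$ be the total weight. Let $\mu$ be a probability distribution on the tokens of each side, with $\mu(u)\ge y(u)$. Write $\mu(j)$ for its total over the tokens of $j$.

The residual $\mu(u)-y(u)$ has mass $1-|y|$ on each side. By Hall's theorem, it can be realized by weights on edges if no owner holds more than $1-|y|$ of it in total. Indeed, only sets of tokens with a single owner impose a condition. For owner $j$, the condition reads $\mu(j)\le1-\bar y_j$. When all conditions hold, we obtain $f\ge y$ with marginals $\mu$, and $f$ avoids $j$ with probability $1-\mu(j)$.

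If all $\Delta_j\le0$, take $\mu=1/m$.

Otherwise let $\Delta=\Delta_l\in(0,1]$ and $c=c_l$. Give each of the $m+c$ tokens not owned by $l$ the mass
$$\frac1m+\frac{\Delta}{m(m+c)}\le\frac1{m-1}.$$
Suppose that $l$ has $a$ UL tokens. They must receive a total mass between $(a-\Delta)/m$ and $a/m$. There are $a+c$ DL tokens not owned by $l$, and these carry all edges that avoid $l$ or contain a UL token of $l$. So the UL tokens of $l$ have total weight at most $(a+c)/m-\bar y_l=(a-\Delta)/m$. We can therefore give them masses $\mu(u)\in[y(u),1/m]$ with the required sum. The DL side is the same.

Now $\mu(l)=1-\bar y_l$. So $l$ holds exactly half of the residual, and no other owner holds more than half. For $j\ne l$ we have $1-\mu(j)\le c_j/m$.

In both cases an owner of slack zero is never avoided, so $f$ is supported on admissible edges. ∎

Taking $y=0$ shows that an admissible edge always exists; the case $m=1$ is immediate.

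### B. States with Small Slack

**Lemma 2.** *If some owner $l$ has slack zero, then $1/3$ can be guaranteed to all admissible edges.*

*Proof.* We have $\Delta_l=0$, so all $\Delta_j\le0$ by (1). Use Lemma 1. The slack of $l$ stays zero.

Let $e$ be admissible and disjoint from the removed edge. If $e$ avoided another owner of slack zero in the next state, (P) would be violated. So $e$ is lost with probability at most $2/(m-1)$. By induction and (2), $mg_e\ge1+(m-3)/3=m/3$. ∎

The next two lemmas use a simple fact. Suppose the tokens have capacities, and every UL token of a set forms an edge with every DL token of another set. Then filler mass up to the smaller of the two sets' unused capacities can be placed between them. We call such a pair of sets a *block*.

**Lemma 3.** *If two owners $l,k$ have slack one, then $\rho$ can be guaranteed to all admissible edges.*

*Proof.* By (P), two tokens belong to neither $l$ nor $k$. Call them *outside* tokens, and let $\eta\le2/m$ be the total weight of the edges containing one. Let $m\ge3$. Every other owner has slack at least $m-2$, so all edges are admissible.

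We use only fillers that join $l$ to $k$. They form two blocks: the UL tokens of $l$ with the DL tokens of $k$, and the reverse. Give the tokens of $l$ and $k$ capacity $1/(m-1)$. If both outside tokens lie on one side, raise the capacities on that side to $1/(m-2)$.

Let $a_1,a_2$ be the sizes of the two blocks on a side containing an outside token.

- If the outside tokens lie on opposite sides, then $a_1+a_2=m-1$, and block $i$ has $a_i$ tokens on each side.
- Otherwise $a_1+a_2=m-2$, and block $i$ has $a_i+1$ tokens on the other side. Here $(a_i+1)/(m-1)\ge a_i/(m-2)$.

In both cases each side of block $i$ has total capacity at least $a_i/(a_1+a_2)$. No edge meets both blocks. So there is room for the required filler mass $1-|y|$.

*Edges containing an outside token.* Define
$$\chi(x)=\int_0^1(1-t)e^{-xt}dt,\qquad G(x)=x\chi(x)=1-\int_0^1e^{-xt}dt.$$
Then $\chi$ is decreasing, $G$ is concave, and $G'=1-(1+x)\chi$. We show by induction that these edges are guaranteed $\chi(m\eta)$. For $m\le2$ this follows from $\chi\le1/2$.

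Such an edge $e$ has at most one token of $l$ or $k$, and that token has capacity $1/(m-1)$. With probability at least $1-\eta-1/(m-1)$, the removed edge joins $l$ to $k$ and is disjoint from $e$. In that event $l$ and $k$ keep slack one. Any other owner avoided by $e$ holds at most one token, so $e$ stays admissible. With $z=(m-1)\eta$, (2) and concavity give
$$mg_e\ge1+(m-2-z)\chi(z)=\frac{G(z)+\eta G'(z)}{\eta}\ge m\chi(m\eta).$$
Finally, $\chi(m\eta)\ge\chi(2)=(1+e^{-2})/4=0.28383\ldots>\rho$.

*Edges joining $l$ to $k$.* Let $m\ge4$. Such an edge is lost only by losing a token, which has probability at most $1/(m-1)+1/(m-2)$. The next state is covered by this lemma or by Lemma 2. Hence
$$mg_e\ge1+\rho\Big(m-3-\frac1{m-2}\Big)\ge\rho m,$$
because $\rho<2/7$. ∎

The constant $\rho$ arises in the next lemma. Define
$$\phi(\omega)=\frac{1-e^{-\omega/3}}{\omega}=\int_0^{1/3}e^{-\omega t}dt.$$
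This function is convex and decreasing, with $\phi(0)=1/3$, $\phi(1)=\rho$ and $\phi(2)>2/9$. Also $-\phi'\le\phi/6$, since a nonincreasing density on $[0,1/3]$ has mean at most $1/6$.

**Lemma 4.** *Suppose that no slack is zero, $c_l=1$ and $\omega=\omega_l\le2$. There is a policy that guarantees*

1. *$\phi(\omega)$ to the edges avoiding $l$;*
2. *$1/4$ to the edges serving $l$;*
3. *$\rho$ to the edges that serve $l$ and avoid no owner of slack one.*

*Proof.* Let $m\ge4$, and let $\mathcal L$ be the set of edges avoiding $l$. For $\alpha\in[2/3,1]^{\mathcal L}$, let $\mathcal F(\alpha)$ be the set of distributions $f$ on edges such that
$$f(e)=\alpha_ey(e)\ \text{ on }\mathcal L,\qquad f(e)\ge y(e)\ \text{ off }\mathcal L,\qquad f(u)\le\frac1{m-1}\ \text{ for all }u.$$

This set is nonempty. To see this, put $a=\sum_{e\in\mathcal L}\alpha_ey(e)\le2/m$. The edges serving $l$ form two blocks. If $l$ has $b$ tokens in a block, the other side of the block has $b+1$ tokens, on which $\mathcal L$ uses capacity $a$. So the block can carry total mass $b/(m-1)-(a-1/(m-1))^+$. The two values of $b$ sum to $m-1$. Thus the blocks together can carry $1-2(a-1/(m-1))^+\ge1-a$, as required.

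For a token $u$ not owned by $l$, define $\sigma_u$ so that $(1-\sigma_u)/(m-1)$ is the probability that the removed edge joins $u$ to $l$. Then $\sigma_u\in[0,1]$, and $\sigma_u$ is affine in $f$. The correspondence $\mathcal F$ has a closed graph and nonempty compact convex values. By Kakutani's fixed point theorem, there are $\alpha$ and $f\in\mathcal F(\alpha)$ with
$$\alpha_e=1-\frac{\sigma_u+\sigma_v}{6}\qquad\text{for all }e=(u,v)\in\mathcal L.$$
We use this step. The next state either has a zero slack, where Lemma 2 guarantees $1/3$, or satisfies the present hypotheses with the same $l$.

*Part 1.* Put $z=(m-1)\bar y_l$. For a token $u$ not owned by $l$, let $p_u$ be $m-1$ times the weight of the edges of $\mathcal L$ containing $u$. Put $\Pi=\sum_up_u\sigma_u$. Then
$$\sum_up_u=2z,\qquad \sum_u(1-\sigma_u)=(m-1)(1-a)=m-1-z+\frac\Pi6,\qquad \sigma_u\ge\frac23p_u.$$
The last inequality follows from $f(u)\le1/(m-1)$ and $\alpha_e\ge2/3$.

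Fix $e=(u,v)\in\mathcal L$ and put $\sigma=\sigma_u+\sigma_v$. Suppose the removed edge joins $l$ to a token $u'\notin e$. Then $l$ keeps slack one, and the new value of $\omega_l$ is at most $z-p_{u'}$. Also $e$ stays admissible: if it avoided an owner $j$ of slack zero, both its tokens would lie outside $j$ and $l$, whereas (P) allows only one.

With $A=\phi(z)$ and $B=-\phi'(z)$, convexity and (2) give
$$\begin{aligned}
mg_e&\ge1-\frac\sigma6+\sum_{u'\notin e}(1-\sigma_{u'})(A+Bp_{u'})\\
&\ge1-\frac\sigma6+A\Big(m-3-z+\frac\Pi6+\sigma\Big)+B\Big(2z-\Pi-\frac32\sigma\Big).
\end{aligned}$$
The coefficient of $\Pi$ is $A/6-B\ge0$. The coefficient of $\sigma$ is $A-\frac32B-\frac16\ge\frac34A-\frac16>0$. Hence
$$mg_e\ge1+(m-3-z)A+2zB.$$

The function $F(x)=x\phi(x)=1-e^{-x/3}$ is concave and satisfies $3F'+F=1$. At $x=z$ this identity reads $1=(3+z)A-3zB$. Therefore
$$mg_e\ge mA-zB=\frac{F(z)+\bar y_lF'(z)}{\bar y_l}\ge\frac{F(\omega)}{\bar y_l}=m\phi(\omega).$$

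*Parts 2 and 3.* Let $e$ serve $l$, and let $j$ be an owner that it avoids. One of the $c_j+1$ tokens outside $j$ and $l$ lies in $e$. By (P), the removed edge is disjoint from $e$ and avoids $j$ with probability at most $c_j/(m-1)$. If $e$ avoids two owners $j$ and $j'$, counting tokens gives
$$(m-1)+(m-c_j)+(m-c_{j'})+1\le2m,$$
that is, $c_j+c_{j'}\ge m$.

So $e$ avoids at most one owner of slack one, and it is lost with probability at most $3/(m-1)$. This gives $mg_e\ge1+(m-4)/4=m/4$, which is part 2.

Now suppose that $e$ avoids no owner of slack one. It is lost with probability at most $2/(m-1)$. If $m=4$, part 2 in the next state gives $mg_e\ge5/4>4\rho$. If $m\ge5$, then $e$ avoids at most one owner of slack two. So the probability that $e$ survives with a guarantee below $\rho$ is at most $2/(m-1)$, and
$$mg_e\ge1+\rho(m-3)-2(\rho-\tfrac14)\ge\rho m,$$
because $\rho<3/10$. ∎

### C. The Induction

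The following lemma is proved in Appendix D.

**Lemma 5.** *Let $m\ge4$, and suppose that $c_j\ge2$ and $\Delta_j\le1$ for all owners. Under the step of Lemma 1, the penalty $\Lambda'$ of the next state satisfies $(m-1)E\Lambda'\le m\Lambda+1$.*

We now prove Proposition 1 by induction on $m$. Let $m\ge4$.

If $\Delta_l>1$ for some $l$, retain each future offer independently with probability $\theta=(c_l+1)/\omega_l$ and ignore it otherwise. This scales the weights by $\theta$ and makes $\Delta_l=1$. A guarantee for the scaled state is multiplied by $\theta$ in the original state. Since
$$\theta\Big(1-\frac1{2(c_l+1)}\Big)=1-\frac{\Lambda(c_l,\omega_l)}2,$$
we may assume that all $\Delta_l\le1$.

If some slack is zero, apply Lemma 2. If two slacks are one, apply Lemma 3. If no slack is zero and only $l$ has slack one, apply Lemma 4. In this last case, convexity and $-\phi'(1)\le\rho/6$ give
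$$\phi(\omega_l)\ge\rho\big(1-\tfrac16(\omega_l-1)^+\big)\ge\rho(1-\Lambda/2).$$

It remains to treat the case where all slacks are at least two. Use the step of Lemma 1. An edge is lost only by losing a token, which has probability at most $2/(m-1)$. By the induction hypothesis, (2) and Lemma 5,
$$mg_e\ge1+\rho(m-3)-\frac\rho2(m\Lambda+1)=\rho m\Big(1-\frac\Lambda2\Big)+1-\frac72\rho.$$
Since $\rho<2/7$, the proof is complete. ∎

## Appendix D: Proof of Lemma 5

Primes denote quantities in the next state. Put $\tau_j=\ell_j/m=1-c_j/m$, so that $\sum_j\tau_j=2$ and $\tau_j\le1-1/m$. Define
$$T_j=(m-1)E\,\Lambda(c'_j,\omega'_j)-m\Lambda(c_j,\omega_j),\qquad S_{jk}=\frac{\tau_jc_k}{c_j+c_k}.$$
We must show that $\sum_jT_j\le1$.

Fix owners $j\ne k$ and let $N=c_j+c_k$. Using (P), assign each edge avoiding $j$ to one of its tokens among the $N$ tokens outside $j$ and $k$. Let $d_e$ be $m$ times the total weight assigned to the same token as $e$. Then $d_e\le1$, and by the Cauchy–Schwarz inequality,
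$$\sum_{e\text{ avoids }j}m\,y(e)\,d_e\ge\frac{\omega_j^2}{N}.\tag{3}$$
If the removed edge serves $j$, then $\Delta'_j\le\Delta_j-\bar y_j$. If it is an edge $e$ avoiding $j$, then $c'_j=c_j-1$ and $\omega'_j\le(1-1/m)(\omega_j-d_e)$. Hence
$$\Delta'_j\le\tau_j+(1-1/m)(\Delta_j-d_e).\tag{4}$$

*Case 1: $\Delta_j=-\delta\le0$.* Only edges avoiding $j$ contribute to $T_j$. By (4), $(\Delta'_j)^+\le\tau_j(1-\delta-d_e)^+$. So $T_j=0$ if $\delta\ge1$.

If $\delta<1$, the new penalty of $j$ is at most $\tau_j(1-\delta)(1-d_e)/c_j$. The edges avoiding $j$ have total probability at most $c_j/m$. Using $f\ge y$, (3) and $\omega_j^2\ge c_j^2-2c_j\delta$, we obtain
$$T_j\le\frac{\tau_j(1-\delta)}{c_j}\Big(c_j-\frac{\omega_j^2}N\Big)\le\tau_j\frac{(1-\delta)(c_k+2\delta)}{c_j+c_k}.\tag{5}$$
The right side is nonincreasing in $\delta\in[0,1]$ because $c_k\ge2$. In particular, $T_j\le S_{jk}$.

*Case 2: $0<\Delta_j\le\bar y_j$.* We drop the subscript $j$. Again only edges avoiding $j$ contribute to the new penalty, and $f=y$ on them. By (4), $\Delta'\le1+\Delta-\bar y\le1$ and
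$$(\Delta')^+\le\tau(1-d_e)+(1-1/m)\Delta.$$
Moreover, $\omega-\omega^2/N\le cc_k/N+\Delta$ and $(1-1/m)\omega=\omega-\bar y\le c$. With (3), this gives
$$T_j\le S_{jk}+\Delta\left[\Big(1-\frac1m\Big)\Big(1+\frac\tau c\Big)-\frac m{c+1}\right].$$
Since $c<\omega\le m$, we have $\ell\ge1$. The bracket is nonpositive because
$$\Big(1-\frac1m\Big)\Big(1+\frac\tau c\Big)\le1+\frac{\ell-c}{mc}\le1+\frac{\ell-1}{c+1}=\frac m{c+1}.$$
So $T_j\le S_{jk}$ in this case too.

Suppose that every owner falls under Case 1 or Case 2. Number the owners so that $c_1\le c_2\le\cdots$. Then
$$\sum_jT_j\le S_{12}+\sum_{j\ne1}S_{j1}\le\frac{\tau_1c_2+(2-\tau_1)c_1}{c_1+c_2}=1-\frac{c_1(c_2-c_1)}{m(c_1+c_2)}\le1.$$

*Case 3: some owner $l$ has $\Delta_l>\bar y_l$.* We drop the subscript $l$ and put $x=\Delta-\bar y$, so that $(m-1)\bar y=c+x$.

With probability $1-\bar y$ the removed edge serves $l$, and the new penalty of $l$ is at most $x/(c+1)$. With probability $\bar y$ it avoids $l$, and the new penalty is at most $\Lambda(c-1,c+x)=(1+2x)/(c+x)$. Using $m\Delta=mx+c+\Delta$, we get
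$$T_l\le1+2x+\frac{(m-1-c-x)x-m\Delta}{c+1}=x+\frac{1-\Delta-x^2}{c+1}.$$
Since $x^2\ge\Delta^2-2\Delta\bar y$ and $c+1\ge2$,
$$T_l\le\Delta-\bar y(1-\Delta)+\frac{1-\Delta-\Delta^2}{c+1}.\tag{6}$$

By (1), every other owner falls under Case 1 with $\delta\ge\Delta$. Apply (5) with $k=l$, and use $c_j\ge2$ and $\sum_{j\ne l}\tau_j=1+c/m\le1+\bar y$. This gives
$$\sum_{j\ne l}T_j\le(1+\bar y)(1-\Delta)\frac{c+2\Delta}{c+2}\le(1+\bar y)(1-\Delta)-\frac{2(1-\Delta)^2}{c+2}.\tag{7}$$
Finally, add (6) and (7). Since $c\ge2$, we have $2/(c+2)\ge3/(2(c+1))$, and so
$$\sum_jT_j\le1-\frac{(1-2\Delta)^2+\Delta^2}{2(c+1)}\le1.\qquad∎$$
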